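# A Minimization Problem with a σ_k Constraint Arising from PDE of Hessian Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares methods for the $k$-Hessian equation require the symmetric matrix nearest to a given symmetric $\mathbf B$ among those whose eigenvalues lie in the Gårding cone and satisfy $\sigma_k=1$. For $k=2$, Sorensen and Glowinski reduced this problem to one eigendecomposition and one scalar equation. This note treats all $2\le k\le n$.

The problem is a convex projection unless the spectrum of $\mathbf B$ lies in the cone and has $\sigma_k>1$. In that case we show that all global minimizers come from a single secular equation, apart from the elementary case in which $k=2$ and $\mathbf B$ is scalar. Each evaluation of the secular function is a concave maximization.

We also prove that, given the eigendecomposition of any symmetric $\mathbf B$, a feasible matrix whose distance from $\mathbf B$ is within $\varepsilon$ of the global minimum can be found with a number of exact real operations polynomial in $n$ and $\log((2+\|\mathbf B\|_F)/\varepsilon)$. The polynomial does not depend on $k$.

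## 1 Introduction

### 1.1 Generalities

Let $\sigma_j$ be the $j$-th elementary symmetric function, and let $\Gamma_j=\{x:\sigma_1(x)>0,\dots,\sigma_j(x)>0\}$ be the Gårding cone. Write $\lambda(\mathbf A)$ for the eigenvalues of a symmetric matrix $\mathbf A$, in decreasing order. For $2\le k\le n$, the Dirichlet problem for the $k$-Hessian equation [13] reads:

Find $\psi$ such that
$$\sigma_k(\lambda(\mathbf D^2\psi))=f,\quad \lambda(\mathbf D^2\psi)\in\Gamma_k\ \text{ in }\Omega,\qquad \psi=g\ \text{ on }\partial\Omega. \tag{1.1}$$
Here $\Omega\subset\mathbb R^n$ is a bounded domain and $f>0$. The cone condition makes the equation elliptic. The case $k=n$ is the Monge–Ampère equation.

### 1.2 On the least-squares solution of the σ_k-problem

The least-squares method of Dean and Glowinski [2], developed in [3, 4], minimizes
$$\int_\Omega\|\mathbf D^2\psi-\mathbf P\|_F^2$$
alternately over functions $\psi$ with the given boundary values and over matrix fields $\mathbf P$ satisfying the pointwise constraints in (1.1). Local convergence for the planar Monge–Ampère equation is proved in [5].

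The step in $\psi$ is linear. The step in $\mathbf P$ splits into one nonconvex problem at each point of $\Omega$, and these problems are our subject.

### 1.3 Solution of the minimization sub-problems

After scaling by $f^{1/k}$, each pointwise problem has the following form, with $\mathbf B=\mathbf B^T$ given.

**Problem Hmin**
$$\min\ \|\mathbf A-\mathbf B\|_F\quad\text{s.t.}\quad \mathbf A=\mathbf A^T,\quad \sigma_k(\lambda(\mathbf A))=1,\quad \lambda(\mathbf A)\in\Gamma_k .$$

For $k=2$ this is Problem Qmin of Sorensen and Glowinski [1], who diagonalize $\mathbf B$ and solve a rational secular equation. For $k=n$, local solvers in dimension three appear in [4]. Jaap and Sander [6] give, for $k=n$ in every dimension, an explicit path whose intersections with the constraint are stationary points, and they observe that there can be several intersections. Related nearness problems with prescribed determinant are treated in [7].

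In both extreme cases the stationarity equations can be solved explicitly once a multiplier is fixed. For general $k$, the derivative $\partial_i\sigma_k(x)$ is a polynomial of degree $k-1$ in $x_i$ whose coefficients are the unknowns $\sigma_1(x),\dots,\sigma_{k-1}(x)$, and that approach breaks down. The methods of [8, 9] handle every $k$, but they project onto the convex cone $\overline{\Gamma}_k$ from outside. The difficult case of Problem Hmin asks for the nearest boundary point of a convex set from *inside*, a task that is NP-hard for general linear matrix inequalities [10]. For $3\le k\le n-1$ we know of no earlier scalar reduction, and of no global method whose cost is polynomial in $n$ and $\log(1/\varepsilon)$.

We obtain both. Theorem 2.5 reduces the nonconvex case to one secular equation. The key is to fix the smallest eigenvalue of $\mathbf A$ rather than the multiplier: the remaining optimality conditions are then those of a *concave* maximization problem. This is a form of hidden convexity, in the spirit of [11]. Theorem 3.1 shows that the global minimum can be attained to within $\varepsilon$ at polynomial cost in exact real arithmetic, uniformly in $k$ and with no nondegeneracy assumption on $\mathbf B$.

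## 2 Formulation and Analysis of a Solution Method for Problem Hmin

Let $e$ be the vector of ones and $|\cdot|$ the Euclidean norm. Inequalities between vectors are entrywise, and $x$ is *ordered* if $x_1\ge x_2\ge\cdots$. We write $(x|i)$ for $x$ with its $i$-th entry deleted, and similarly $(x|i,l)$. We put $\sigma_0=1$, and $\sigma_j=0$ if $j$ is negative or exceeds the number of variables. The cone $\Gamma_0$ is the whole space. Note that $\partial_i\sigma_j(x)=\sigma_{j-1}(x|i)$ and
$$\sigma_j(x|l)-\sigma_j(x|i)=(x_i-x_l)\,\sigma_{j-1}(x|i,l). \tag{2.1}$$

We use the following classical properties, valid in any dimension at least $j\ge1$ [12, 13, 14].

* **(P1)** $\Gamma_j$ is an open convex cone containing the positive orthant, $\sigma_j$ vanishes on its boundary, and $\sigma_j^{1/j}$ is concave on it. Hence, for $x\in\Gamma_j$ and $h\in\overline\Gamma_j$, we have $x+h\in\Gamma_j$ and $\sigma_j(x+h)\ge\sigma_j(x)$.
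* **(P2)** If $x\in\Gamma_j$, then $(x|i)\in\Gamma_{j-1}$.
* **(P3)** If $x\in\Gamma_j$ and $h$ is real, then $\sigma_j(x+th)=\sigma_j(x)\prod_{l=1}^j(1+t\nu_l)$ with real $\nu_l$.
* **(P4)** $\sigma_j/\sigma_{j-1}$ is concave on $\Gamma_{j-1}$.

The set $K=\{x\in\Gamma_k:\sigma_k(x)\ge1\}\subset\mathbb R^n$ is closed and convex, with boundary $S=\{x\in\Gamma_k:\sigma_k(x)=1\}$. Put $b=\lambda(\mathbf B)$ and consider
$$\rho=\min_{x\in S}|x-b|. \tag{2.2}$$
The reduction to (2.2) is standard.

**Lemma 2.1** *The solutions of Problem Hmin are the matrices $\mathbf Q\,\mathrm{diag}(x)\mathbf Q^T$, where $x$ is an ordered minimizer of (2.2) and $\mathbf Q$ is orthogonal with $\mathbf B=\mathbf Q\,\mathrm{diag}(b)\mathbf Q^T$.*

**Proof:** Sorting a point of $S$ does not increase its distance from $b$, so ordered minimizers exist. Moreover $\|\mathbf A-\mathbf B\|_F\ge|\lambda(\mathbf A)-b|$, with equality exactly when one orthogonal matrix diagonalizes both $\mathbf A$ and $\mathbf B$ with ordered diagonals [15]. ■

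Next we describe $S$ as a graph. Put $m=n-1$ and $x'=(x|n)$. Let $q=\sigma_{k-1}$ and $\Gamma=\Gamma_{k-1}$, both taken **in $m$ variables**. For $y\in\Gamma$ define
$$G(y)=\nabla\log q(y)>0,\qquad \chi(y)=\frac{1-\sigma_k(y)}{q(y)},\qquad X(y)=(y,\chi(y)),$$
and let $\mathcal C=\{y\in\Gamma:\chi(y)\le\min_i y_i\}$.

**Lemma 2.2** *We have $S=X(\Gamma)$. If $y\in\mathcal C$ and $\hat y\ge y$, then $\hat y\in\mathcal C$ and*
$$0\le\chi(y)-\chi(\hat y)\le|\hat y-y|_1,\qquad |X(\hat y)-X(y)|\le2|\hat y-y|_1 .$$

**Proof:** Since $\sigma_k(y,s)=\sigma_k(y)+s\,q(y)$, (P2) gives $S\subset X(\Gamma)$. Conversely, let $y\in\Gamma$. Then $(y,s)\in\Gamma_k$ for large $s$. On the ray $s\ge\chi(y)$ we have $\sigma_k(y,s)\ge1$, so the ray never meets $\partial\Gamma_k$. Thus $X(y)\in S$.

Implicit differentiation and (2.1) give
$$0<\frac{\sigma_{k-1}(X(y)|i)}{q(y)}=-\partial_i\chi(y)=1-(y_i-\chi(y))\,G_i(y).$$
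Along the segment from $y$ to $\hat y$, the entries do not decrease and $\chi$ does not increase. The segment therefore stays in $\mathcal C$, where $-1\le\partial_i\chi<0$. ■

If $b\notin\operatorname{int}K$, the unique solution of (2.2) is the projection of $b$ onto the convex set $K$. **For the rest of this section we assume $b\in\operatorname{int}K$**, that is, $b\in\Gamma_k$ and $\sigma_k(b)>1$. Put
$$\delta_i=b_i-b_n\ge0\quad(1\le i\le m),\qquad \tau_0=b_n-\chi(b')=\frac{\sigma_k(b)-1}{q(b')}>0 .$$

**Lemma 2.3** *Let $x$ be an ordered minimizer of (2.2). Put $\tau=b_n-x_n$, $y=x'$, $u=y-x_ne$ and $G=G(y)$. Then $\tau_0/n\le\tau\le\rho\le\tau_0$, and*
$$u_i\ge0,\qquad v_i:=1-\tau G_i\ge0,\qquad u_iv_i=\delta_i\qquad(1\le i\le m). \tag{2.3}$$
*Moreover $u_iG_i<1$ for every $i$.*

**Proof:** There is a multiplier $\mu$ with $b-x=\mu\nabla\sigma_k(x)$, and $\nabla\sigma_k(x)>0$. If $\mu\le0$, then $x\ge b$ and $\sigma_k(x)>1$, which is false. So $\mu>0$, and the last component gives $\tau=\mu q(y)>0$. By (2.1), the other components read
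$$b_i-x_i=\tau(1-u_iG_i). \tag{2.4}$$
The left side is positive, so $u_iG_i<1$. It also equals $\delta_i+\tau-u_i$, so $u_iv_i=\delta_i$.

This gives $v_i\ge0$ when $u_i>0$. When $u_i=0$, the difference $h=e_i-e_n$ of coordinate vectors is tangent to $S$ at $x$. The second-order necessary condition then gives
$$0\le h^T\big(\mathbf I+\mu\nabla^2\sigma_k(x)\big)h=2-2\mu\,\sigma_{k-2}(x|i,n)=2v_i .$$

Clearly $\tau\le\rho\le|b-X(b')|=\tau_0$. Finally, (2.4) shows that $y\le b'\le y+\tau e$. Lemma 2.2 then yields $\tau_0-\tau=\chi(y)-\chi(b')\le m\tau$. ■

The constraint $\sigma_k=1$ does not appear in (2.3), and (2.3) has a concave potential. For any $\tau>0$, consider
$$\max_u\ W_\tau(u),\qquad W_\tau(u)=\sum_{\delta_i>0}\delta_i\log u_i+\tau\log q\big((b_n-\tau)e+u\big)-\sum_{i=1}^m u_i . \tag{2.5}$$
The domain consists of the $u\ge0$ such that $y=(b_n-\tau)e+u\in\Gamma$ and $u_i>0$ whenever $\delta_i>0$.

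**Lemma 2.4** *The function $W_\tau$ is concave and attains its maximum. A point of its domain is a maximizer if and only if it satisfies (2.3). Unless $k=2$ and $\delta=0$, the maximizer is unique and ordered.*

**Proof:** The domain is convex and nonempty, and concavity follows from (P1). The function tends to $-\infty$ at infinity and at the excluded boundary points, so its superlevel sets are compact. Its $i$-th partial derivative is $\delta_i/u_i-v_i$ if $\delta_i>0$, and $-v_i$ otherwise. Hence (2.3) is exactly the Karush–Kuhn–Tucker system, which is necessary and sufficient here.

Let $k\ge3$. By (P3), the second derivative of $\log q$ in a direction $h\ne0$ is $-\sum\nu_l^2$. If it vanished, $q$ would be constant on a line, and that line would lie in $\Gamma$. But $\Gamma\subset\Gamma_2=\{y:|y|<\sigma_1(y)\}$ contains no line. So $W_\tau$ is strictly concave.

Let $k=2$ and $\delta_1>0$. The term $\delta_1\log u_1$ forces all maximizers to share $u_1$. All $v_i$ then equal $\delta_1/u_1>0$, and (2.3) determines $u$.

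Finally, suppose that $i<j$ and $u_i<u_j$. Exchanging these entries preserves the domain and does not decrease $W_\tau$, which contradicts uniqueness. ■

Let $u(\tau)$ be the maximizer, and put
$$y(\tau)=(b_n-\tau)e+u(\tau),\qquad x(\tau)=\big(y(\tau),\,b_n-\tau\big).$$
Our **secular equation** is
$$\Phi(\tau):=\sigma_k(x(\tau))=1. \tag{2.6}$$

**Theorem 2.5** *Let $2\le k\le n$, $b\in\Gamma_k$ and $\sigma_k(b)>1$. If $k=2$, assume that $\mathbf B$ is not a multiple of $\mathbf I$.*

1. *Every root $\tau>0$ of (2.6) gives an ordered stationary point $x(\tau)\in S$ of (2.2).*
2. *The solutions of Problem Hmin are exactly the matrices $\mathbf Q\,\mathrm{diag}(x(\tau))\mathbf Q^T$, where $\mathbf Q$ is as in Lemma 2.1 and $\tau$ minimizes $|x(\tau)-b|$ among the positive roots of (2.6).*
3. *Every such minimizing root lies in $[\tau_0/n,\ \tau_0]$.*

**Proof:** At a root we have $y(\tau)\in\Gamma$ and $x(\tau)=X(y(\tau))$. So $x(\tau)\in S$ by Lemma 2.2, and it is ordered by Lemma 2.4. The equations $u_iv_i=\delta_i$ are equivalent to (2.4), which expresses stationarity with $\mu=\tau/q(y)$.

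Conversely, let $x$ be an ordered minimizer and $\tau=b_n-x_n$. By Lemma 2.3, $\tau\in[\tau_0/n,\tau_0]$, and the corresponding $u$ lies in the domain of $W_\tau$ and satisfies (2.3). Lemma 2.4 gives $x=x(\tau)$, so $\tau$ is a root. Lemma 2.1 completes the proof. ■

**The two extreme cases:** For $k=2$ we have $v_i=1-\mu$ and $u=\delta/(1-\mu)$. This is the solution of the linear system $(\mathbf I+\mu(ee^T-\mathbf I))x=b$ of [1]. In the excluded case of scalar $\mathbf B$, the objective and the constraints depend only on $\sigma_1(x)$ and $|x|$. Some minimizer then has $x_1=\dots=x_m\ge x_n$, and it is recovered by using the maximizer of (2.5) with equal entries.

For $k=n$ and $0<\tau<b_n$, condition (2.3) says that $x_i$, $i\le m$, is the larger root of $t^2-b_it+\tau(b_n-\tau)$. This is the path of Jaap and Sander [6].

**Comment:** For every $k\ge3$ the secular equation can have several roots. Take $b=\beta e$ with $\beta>0$. Uniqueness and (2.3) give $y_i(\tau)=\max\{\beta-\tau,\ (k-1)\tau/m\}$. Thus $\Phi$ decreases up to $\tau_1=m\beta/(n+k-2)$. Beyond $\tau_1$ it is a positive multiple of
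$$\tau^{k-1}\Big(\beta-\frac{n+k^2-2k}{km}\,\tau\Big),$$
which peaks at $\tau_2=(k-1)m\beta/(n+k^2-2k)$ and then tends to $-\infty$. The inequality $\tau_2>\tau_1$ reduces to $(k-2)m>0$. By homogeneity we can choose $\beta$ so that $\Phi(\tau_1)<1<\min\{\sigma_k(b),\Phi(\tau_2)\}$, and there are then three roots. A global method must therefore do more than find one root.

## 3 Computational Complexity

An *operation* is an exact arithmetic operation, comparison, square root or logarithm of real numbers. All constants implied by $O(\cdot)$ are absolute.

**Theorem 3.1** *There is a deterministic algorithm that, given $2\le k\le n$, any ordered $b\in\mathbb R^n$ and $0<\varepsilon<1$, returns $x\in S$ with $|x-b|\le\rho+\varepsilon$. It uses $(nL)^{O(1)}$ operations, where $L=\log_2((2+|b|)/\varepsilon)$.*

*Consequently, if $\mathbf B=\mathbf Q\,\mathrm{diag}(b)\mathbf Q^T$ with $\mathbf Q$ orthogonal, then $\mathbf Q\,\mathrm{diag}(x)\mathbf Q^T$ is feasible for Problem Hmin and its objective value is within $\varepsilon$ of the global minimum.*

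The obstacle is that $u(\tau)$ can turn arbitrarily sharply when eigenvalues of $\mathbf B$ cluster. We shall use a coarse grid of secular evaluations to locate a minimizer, and then resolve the turn by taking the gap $u_m$ as a second local parameter. Two standard algorithms are needed.

* **Ellipsoid method** [17, Chapter 5]. Let $W$ be concave on a convex set $U$ in dimension at most $n$. Suppose that at any point we can produce either a hyperplane separating it from $U$, or the value and gradient of $W$. Suppose also that a known ball of radius $R$ contains a cube of side $r$ that lies in $U$ and on which $W\ge W_0$. Then $O(n^2\log(4R/r))$ steps, each of $O(n^2)$ further operations, produce a point of $U$ with $W\ge W_0$.
* **Real decision method** [18, Theorem 1.1]. Whether $N$ polynomial inequalities, strict or not, of degree at most $d$ in two real variables have a common solution can be decided in $(Nd)^{O(1)}$ operations.

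The functions $\sigma_j$ can be evaluated in $O(n^2)$ operations by expanding $\prod(1+tx_i)$. A point outside $\Gamma_l$ is separated from it by the gradient of $\sigma_j/\sigma_{j-1}$, where $j$ is the first index with $\sigma_j\le0$; this follows from (P4). A point of $\Gamma_k\setminus K$ is separated from $K$ by the gradient of $\sigma_k$. Throughout, $\eta=\varepsilon/(10n^2)$. Note that $\rho\le|b|+\sqrt n$, because $ce\in S$ for some $c\in(0,1]$.

**The convex case:** Let $b\notin\operatorname{int}K$, and let $x^*$ be its projection onto $K$. This point is ordered, by uniqueness. We have $x^*+[0,r]^n\subset K$ for all $r>0$, and $|x-x^*|^2\le|x-b|^2-\rho^2$ on $K$. The ellipsoid method applied to $-|x-b|^2$ therefore finds $\tilde x$ with $|\tilde x-x^*|\le\eta$ in $(nL)^{O(1)}$ operations. By Lemma 2.2, the point $X(\tilde x'+\eta e)$ lies in $S$, within $4n\eta$ of $x^*$. This proves Theorem 3.1 in this case.

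**Separating the eigenvalues:** Now let $b\in\operatorname{int}K$. Replace $b$ by $b+\eta(n-1,n-2,\dots,0)$. This keeps $b$ in $\operatorname{int}K$ and costs at most $2n^2\eta$ in accuracy. From here on $\rho$, $\delta$ and $\tau_0$ refer to the new $b$. If $\tau_0\le\eta$, we return $X(b')$. By Lemma 2.3 we may therefore assume
$$\delta_1>\dots>\delta_m\ge\eta,\qquad \eta<\tau_0\le n(|b|+\sqrt n). \tag{3.1}$$

For $y\in\Gamma$ put $H=-\nabla^2\log q(y)$ and $\|h\|_y=(h^THh)^{1/2}$. This is the local seminorm of the hyperbolic barrier [16], and $\|h\|_y^2=\sum\nu_l^2$ in the notation of (P3). Since $q$ is homogeneous and affine in each variable, we have $H_{ii}=G_i^2$ and
$$Hy=G,\qquad \|y\|_y^2=G^Ty=k-1,\qquad \|h\|_y\le\sum_i G_i|h_i| . \tag{3.2}$$
Below, $p$ denotes $q$ or any partial derivative of $q$, of any order, that is not identically zero. By (P1) and (P2), $p$ is positive on $\Gamma$ and does not decrease when a vector of $\overline\Gamma$ is added to its argument.

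**Lemma 3.2** *Let $y\in\Gamma$.*

*(a) If $h$ is real, $0<\gamma<1$ and $\|h\|_y\le\gamma$, then $y+h\in\Gamma$ and*
$$(1-\gamma)^n\le p(y+h)/p(y)\le(1+\gamma)^n .$$
*In particular, $|h^T\nabla\log p(y)|\le n\|h\|_y$ for all real $h$.*

*(b) For complex $h$, $\ |p(y+h)/p(y)-1|\le\exp\big(n\sum_iG_i|h_i|\big)-1$.*

**Proof:** (a) All $|\nu_l|\le\gamma$, so $q$ has no zero on the open segment with endpoints $y\pm h/\gamma$. Hence $\gamma y\pm h\in\overline\Gamma$. Apply the monotonicity and homogeneity of $p$ to
$$y+h=(1-\gamma)y+(\gamma y+h),\qquad (1+\gamma)y=(y+h)+(\gamma y-h).$$

(b) Applying (a) repeatedly in coordinate directions gives $0\le\partial_Ip(y)/p(y)\le\prod_{i\in I}nG_i$ for every index set $I$. Insert this in the expansion $p(y+h)=\sum_I\partial_Ip(y)\prod_{i\in I}h_i$. ■

These polynomials vary slowly along the secular curve, however small the gaps $\delta_i$ are.

**Lemma 3.3** *Assume (3.1). Then*
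$$\Big|\frac{d\log p(y(\tau))}{d\log\tau}\Big|\le3n^2\qquad(\tau>0).$$
*For $\tau\in[\tau_0/n,\tau_0]$ and $0<\gamma\le1/2$, a point $\tilde y$ with $\|\tilde y-y(\tau)\|_{y(\tau)}\le\gamma$ can be found in $(nL\log_2(1/\gamma))^{O(1)}$ operations.*

**Proof:** The maximizer solves $\delta_i/u_i+\tau G_i=1$. The matrix $D=\mathrm{diag}(v_i/u_i)$ is positive definite, so $u(\tau)$ is smooth by the implicit function theorem. Differentiation gives
$$(D+\tau H)\dot u=G+\tau He=H(y+\tau e).$$
Multiplying by $\dot u^T$ yields $\tau\|\dot u\|_y\le\|y+\tau e\|_y$. Now $\|y\|_y\le n$, and $\tau\|e\|_y\le\tau\sum G_i\le n$ by (2.3). Since $\dot y=\dot u-e$, we get $\tau\|\dot y\|_y\le3n$. Lemma 3.2(a) gives the first claim.

For the second claim, (2.3) and (3.2) give
$$\sum u_i=\sum\delta_i+\tau G^Tu\le\sum\delta_i+n\tau+n|b_n-\tau| ,$$
which provides a starting ball. The logarithmic terms of $W_\tau$ are nondecreasing in $u$. Hence $W_\tau\ge\max W_\tau-\tau\gamma^2/4$ on the cube $u(\tau)+[0,\tau\gamma^2/(4n)]^m$. Within the stated cost, the ellipsoid method finds a point $u(\tau)+h$ satisfying the same inequality.

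Let $\nu_l$ be the numbers in (P3) for $q$, $y(\tau)$ and $h$. Since $\nabla W_\tau(u(\tau))=0$ and the other terms of $W_\tau$ are concave,
$$\frac{\tau\gamma^2}{4}\ \ge\ \tau\sum_l\big(\nu_l-\log(1+\nu_l)\big)\ \ge\ \frac\tau4\sum_l\min(\nu_l^2,1).$$
As $\gamma<1$, this gives $\|h\|_{y(\tau)}\le\gamma$. ■

**Local equations:** Introduce variables $\omega=(\tau,a,w_1,\dots,w_{m-1})$, and set
$$u_m=a,\qquad u_i=a+w_i\quad(i<m),\qquad y=y[\omega]=(b_n-\tau)e+u .$$
Let $c_i=\partial_i\partial_mq/q$, so that $G_m-G_i=w_ic_i$ by (2.1). Define $F=(F_1,\dots,F_m)$ by
$$F_m=\frac{\delta_m}{a}+\tau G_m(y)-1,\qquad F_i=\frac{w_i}{\delta_i-\delta_m}\Big(\frac{\delta_m}{a}+\tau(a+w_i)\,c_i(y)\Big)-1\quad(i<m). \tag{3.3}$$
Expanding gives the identity
$$u_i(1+F_m-\tau G_i)=\delta_i+(\delta_i-\delta_m)F_i\qquad(i<m). \tag{3.4}$$

Fix an ordered minimizer $x^*=X(y^*)$ of (2.2), with coordinates $\omega^*=(\tau^*,a^*,w^*)$. By (2.3) and (3.4), $F(\omega^*)=0$. By (3.1), all entries of $\omega^*$ are then positive. Lemma 2.3 also gives
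$$\delta_i\le u_i^*\le\delta_i+\tau_0 . \tag{3.5}$$
When $n=2$ there are no variables $w_i$, and the steps involving them are omitted.

**Lemma 3.4** *Assume (3.1).*

*(a) $F$ is holomorphic, with $|F|_\infty\le3$, on the complex polydisc $\max_j|\omega_j/\omega_j^*-1|<1/(20n^2)$.*

*(b) For every $h\in\mathbb R^{m-1}$, $\ \max_i|h_i|/w_i^*\le11n^2\,|\partial_wF(\omega^*)h|_\infty$.*

**Proof:** (a) On the polydisc, $|y_i-y_i^*|\le(\tau^*+u_i^*)/(20n^2)$. By Lemma 2.3, $(\tau^*+u_i^*)G_i(y^*)\le2$. Lemma 3.2(b) gives
$$|p(y)/p(y^*)-1|\le \exp(0.1)-1<0.11 .$$
In particular $q(y)\ne0$. Each $1+F_i$ is a sum of two terms that are nonnegative at $\omega^*$ and add up to $1$ there. On the polydisc, each term is multiplied by a factor of modulus less than $2$. Thus $|1+F_i|\le2$.

(b) All quantities are now evaluated at $\omega^*$. Put $h_m=0$ and $\varphi=\partial_wF\,h$. By homogeneity, it suffices to show that $|\varphi|_\infty\le1$ implies $|h_i|/w_i\le11n^2$.

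Differentiate (3.4) and divide by $u_i$. With $D_i=v_i/u_i$ and $\alpha_i=(1-\delta_m/\delta_i)\varphi_i$, we obtain
$$D_ih_i+\tau(Hh)_i+\varphi_m=v_i\alpha_i\qquad(i<m).$$
Put $\hat h_i=u_i(\alpha_i-\varphi_m)$ for $i<m$, and $\hat h_m=0$. Since $1=v_i+\tau(Hy)_i$, the last equation becomes
$$D_i(h_i-\hat h_i)+\tau\big(H(h+\varphi_my)\big)_i=0\qquad(i<m).$$
Multiply by $h_i-\hat h_i$ and sum. As $h_m=\hat h_m$, we get $(h-\hat h)^TH(h+\varphi_my)\le0$, and hence
$$\|h-\hat h\|_y\le\|\hat h\|_y+\|y\|_y .$$
By (3.2) and Lemma 2.3, $\|\hat h\|_y\le2\sum u_iG_i\le2n$. Therefore $\|h\|_y\le5n$.

If $k=2$, then $c_i=0$ and $h_i/w_i=\varphi_i$, so we are done. If $k\ge3$, logarithmic differentiation of $1+F_i$ gives
$$\varphi_i=\frac{h_i}{w_i}+\kappa_i\Big(\frac{h_i}{u_i}+h^T\nabla\log c_i\Big),\qquad \kappa_i=\frac{\tau u_ic_i}{v_m+\tau u_ic_i}\in[0,1].$$
By Lemma 3.2(a), $|h^T\nabla\log c_i|\le2n\|h\|_y\le10n^2$. The terms $h_i/w_i$ and $\kappa_ih_i/u_i$ have the same sign. Hence $|h_i|/w_i\le1+10n^2$. ■

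Both estimates are independent of $b$ and $\varepsilon$. A coarse approximation of $\omega^*$ is therefore enough to construct a polynomial surface that passes very close to $y^*$.

**Lemma 3.5** *Assume (3.1). There is an absolute constant $C$ such that the following holds with $\theta=n^{-C}$. From any positive $\omega^\circ$ with $\max_j|\omega_j^*/\omega_j^\circ-1|\le\theta$, one can compute in $(nL)^{O(1)}$ operations a polynomial map $Y:\mathbb R^2\to\mathbb R^m$, of degree $O(L+\log n)$, such that*
$$y^*\le Y(z^*)\le y^*+2\eta e\quad\text{for some }z^*\in\mathbb R^2 .$$

**Proof:** We carry out a Lyapunov–Schmidt reduction by a chord iteration. All norms in this proof are maximum norms or the induced operator norms. For $z\in\mathbb C^2$ and $\zeta\in\mathbb C^{m-1}$, put
$$\omega(z,\zeta)=\big(\tau^\circ(1+z_1),\ a^\circ(1+z_2),\ (w_i^\circ(1+\zeta_i))_{i<m}\big),\qquad E(z,\zeta)=F(\omega(z,\zeta)).$$
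Then $\omega^*=\omega(z^*,\zeta^*)$ for a real point $(z^*,\zeta^*)$ of norm at most $\theta$, and $E$ vanishes there.

Take $C$ large. By Lemma 3.4(a), $E$ is holomorphic and bounded by $3$ on the polydisc of radius $1/(40n^2)$ about the origin. On the polydisc of half that radius, Cauchy's estimates bound its first and second derivatives by $O(n^2)$ and $O(n^4)$. So $J=\partial_\zeta E(0,0)$ differs from $\partial_\zeta E(z^*,\zeta^*)$ by $O(n^4\theta)$. Lemma 3.4(b) now gives $|J\xi|_\infty\ge|\xi|_\infty/(20n^2)$ for real $\xi$. Hence $J^+=(J^TJ)^{-1}J^T$ exists and has norm at most $20n^{5/2}$.

Let $N(z,\zeta)=\zeta-J^+E(z,\zeta)$, so that $\partial_\zeta N=J^+(J-\partial_\zeta E)$. The preceding bounds give a number $M=n^{O(1)}$, with $M\ge 80n^2$ and independent of $C$, such that on the polydisc of radius $1/M$
$$\|\partial_\zeta N(z,\zeta)\|\le M|(z,\zeta)|_\infty,\qquad |N(z,0)|_\infty\le M(|z|_\infty+\theta).$$
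Put $R=1/(2M)$, and fix $C$ so large that also $\theta\le1/(12M^2)$. For $|z|_\infty<2\theta$, the map $N(z,\cdot)$ has Lipschitz constant at most $1/2$ on $|\zeta|_\infty\le R$, and $|N(z,0)|_\infty\le R/2$. The iterates
$$\zeta^0=0,\qquad \zeta^{j+1}(z)=N(z,\zeta^j(z)) \tag{3.6}$$
are therefore holomorphic and bounded by $R$ on $|z|_\infty<2\theta$. Since $\zeta^*$ is a fixed point of $N(z^*,\cdot)$, we have $|\zeta^d(z^*)-\zeta^*|_\infty\le2^{-d}R$.

Let $Z$ be the Taylor polynomial of $\zeta^d$ at $0$ of total degree $d$. Cauchy's estimate on the complex line through $z^*$ bounds the homogeneous part of degree $l$ at $z^*$ by $2^{-l}R$. Thus
$$|Z(z^*)-\zeta^*|_\infty\le2^{1-d}R\le2^{-d}.$$
By (3.5), $w_i^\circ\le2(\delta_1+\tau_0)$. The choice
$$d=\big\lceil\log_2\big(2(\delta_1+\tau_0)/\eta\big)\big\rceil,\qquad Y(z)=y[\omega(z,Z(z))]+\eta e$$
therefore gives the required inequalities.

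To compute $Z$, perform $d$ steps of (3.6) on power series in $z$ truncated at degree $d$. Each step takes $n^{O(1)}$ series operations. The only nonconstant divisors are $a$ and $q(y)$, whose constant terms are nonzero. ■

**Proof of Theorem 3.1:** It remains to treat $b\in\operatorname{int}K$ under (3.1). Put $\gamma=\theta/(18n^2)$. Let $\tau^\circ$ and $a^\circ$ run through geometric grids of ratio $1+\gamma$ in $[\tau_0/n,\tau_0]$ and $[\delta_m,\delta_m+\tau_0]$. There are $(nL)^{O(1)}$ pairs. By Lemma 2.3 and (3.5), at least one pair is *good*, meaning that $|\log(\tau^\circ/\tau^*)|\le\gamma$ and $|\log(a^\circ/a^*)|\le\gamma$.

For each pair, compute the approximation $\tilde y$ of $y(\tau^\circ)$ from Lemma 3.3. Let $w_i^\circ$ be the positive root of
$$w\Big(\frac{\delta_m}{a^\circ}+\tau^\circ(a^\circ+w)\,c_i(\tilde y)\Big)=\delta_i-\delta_m . \tag{3.7}$$
The left side is a polynomial in $w$ with nonnegative coefficients and no constant term.

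For a good pair, Lemmas 3.2(a) and 3.3 give $|\log(p(\tilde y)/p(y^*))|\le4n^2\gamma$. The coefficients in (3.7) are then within a factor $\exp(9n^2\gamma)=\exp(\theta/2)$ of those in the corresponding equation for $w_i^*$, namely $F_i(\omega^*)=0$. The positive roots are within the same factor. Thus $\omega^\circ=(\tau^\circ,a^\circ,w^\circ)$ satisfies the hypothesis of Lemma 3.5.

Run the construction of that lemma for every pair, discarding the pair if a division by zero occurs. For a number $t\ge0$ and vectors $\underline y\le\overline y$, consider the system
$$Y(z)\in\mathcal C,\qquad |X(Y(z))-b|\le t,\qquad \underline y\le Y(z)\le\overline y . \tag{3.8}$$
After squaring and clearing the positive denominator $q(Y(z))$, this consists of $O(n)$ polynomial inequalities of degree $O(nd)$ in two variables. Its solvability can be decided in $(nL)^{O(1)}$ operations.

First omit the last condition in (3.8). Discard the pair if there is no solution for $t=\tau_0+4n\eta$. Otherwise, use bisection to find a solvable value of $t$ within $\eta$ of the infimum of all solvable values. Then start from the box with corners $b'\pm te$, and halve its sides one at a time, always keeping a half for which (3.8) is solvable. Stop when all sides are at most $\eta$. By Lemma 2.2, the upper corner $\overline y$ satisfies
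$$X(\overline y)\in S,\qquad |X(\overline y)-b|\le t+2n\eta .$$
This holds whether or not the pair is good. Return the candidate $X(\overline y)$ nearest to $b$.

For a good pair, Lemmas 3.5 and 2.2 give $Y(z^*)\in\mathcal C$ and $|X(Y(z^*))-x^*|\le4n\eta$. That pair is therefore not discarded, and it yields $t\le\rho+4n\eta+\eta$. Including the initial perturbation of $b$, the total error is at most $(2n^2+6n+1)\eta\le\varepsilon$. ■

**Comment:** Theorem 3.1 bounds the error in the objective value, and it counts exact real operations rather than bit operations. The exponent produced by the proof is large, and we have not tried to reduce it. No numerical experiments are reported here.

## 4 Appendix

**Algorithm 1:**

```
Input:   B symmetric of order n,  2 <= k <= n,  0 < eps < 1.
Output:  A feasible for Problem Hmin, with objective value
         within eps of the global minimum.

1. Compute B = Q diag(b) Q^T with b ordered.  Set eta = eps/(10 n^2).

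2. If b is not in int K, project b onto K to accuracy eta.  Let y be the
   first n-1 entries of the result, set x = X(y + eta e), and go to 6.

3. Add eta*(n-1, ..., 1, 0) to b, and compute delta and tau0.
   If tau0 <= eta, set x = X(b') and go to 6.

4. For each pair (tau, a) of the two geometric grids:
      approximate y(tau) by solving the concave problem (2.5);
      compute w from (3.7);
      compute the polynomial map Y from (3.6);
      use bisection on (3.8) to obtain a candidate in S, if there is one.

5. Let x be the candidate nearest to b.

6. Return A = Q diag(x) Q^T.
```
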